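# Entropy Growth along Softmax Attention Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the entropy of the token distribution grows linearly along mean-field self-attention with softmax normalization. Such inequalities were previously known for unnormalized attention. Ours covers a family of normalizations that contains both models, and it recovers the sharp known bound in the unnormalized case. For softmax in dimension $d$, it holds for inverse temperatures up to about $\sqrt{2d}$, a range that includes the standard scaling $\beta=\sqrt d$. This range has the optimal order: in high dimension, entropy can decrease at every $\beta\ge10\sqrt d$. At all temperatures, entropy still diverges from every non-uniform initial density, and it does so linearly along every convergent trajectory.

## 1. Introduction

Transformers (Vaswani et al., 2017) move each token toward a softmax-weighted average of all tokens. When layers are treated as time and tokens as particles, this update becomes a flow of probability measures (Sander et al., 2022; Geshkovski et al., 2025). The flow tends to form clusters, and a central question is how fast.

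Several quantitative answers rely on dropping the softmax denominator. For this unnormalized model, Chen et al. (2025) prove exponential convergence to a point mass when the initial density is square integrable with nonzero mean and the inverse temperature is small. Zimin et al. (2025) show that entropy grows linearly for positive semi-definite kernels, which extends an identity for the Kuramoto model (Benedetto et al., 2015). Lin & Rigollet (2026) obtain the entropy inequality on closed manifolds with its sharp constant. These entropy estimates rest on the fact that entropy production is a quadratic form in the token distribution, diagonal in a Laplace eigenbasis. With softmax, it is no longer quadratic.

We restore the denominator and prove a nonlinear entropy inequality that contains the theorem of Zimin et al. as a special case. We also find a threshold that is absent from the unnormalized model: monotonicity of entropy holds for all initial data up to inverse temperatures of order $\sqrt d$, and fails beyond that order. To our knowledge, neither the inequality nor its failure was known.

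## 2. Entropy in normalized self-attention dynamics

As in Geshkovski et al. (2025), tokens lie on the unit sphere $\mathcal S^{d-1}$, $d\ge2$, and the query, key and value matrices are the identity. If $\mu_t$ is the token distribution and $\mathbf P_x$ is the projection onto $x^\perp$, softmax attention at inverse temperature $\beta>0$ reads

$$\dot x(t)=\mathbf P_{x(t)}\frac{\int e^{\beta\langle x(t),y\rangle}\,y\,d\mu_t(y)}{\int e^{\beta\langle x(t),y\rangle}\,d\mu_t(y)}.\tag{1}$$

More generally, let $K\in C^2([-1,1])$ be positive and *spherical positive semi-definite*, meaning that its spherical harmonic coefficients are nonnegative. Set

$$Z_\mu(x)=\int K(\langle x,y\rangle)\,d\mu(y),\qquad E_K[\mu]=\frac12\int Z_\mu\,d\mu .\tag{2}$$

For a *normalization exponent* $\theta\in[0,1]$, similar to the one used in diffusion maps (Coifman & Lafon, 2006), we consider

$$\dot x(t)=v_{\mu_t}(x(t)),\qquad v_\mu=Z_\mu^{-\theta}\,\nabla Z_\mu .\tag{3}$$

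The case $\theta=0$ is the Wasserstein gradient ascent of $E_K$. The case $\theta=1$ with the attention kernel $K(c)=e^{\beta c}/\beta$ is (1), sped up by the factor $\beta$. The energy is nondecreasing for every $\theta$, as is well known for these two cases (Geshkovski et al., 2025; Burger et al., 2025).

Let $\sigma$ be the uniform probability measure. We identify a measure with its density relative to $\sigma$ and put $\mathrm{Ent}(\mu)=\int\mu\log\mu\,d\sigma\ge0$, so that large entropy indicates concentration. For $\theta=0$, the known bound is

$$\partial_t\mathrm{Ent}(\mu_t)\ge2(d-1)\big(E_K[\mu_t]-E_K[\sigma]\big).\tag{4}$$

This is Theorem 1.3 of Lin & Rigollet (2026) on the sphere, with time reversed. Theorem 2.1 of Zimin et al. (2025) is (4) without the factor 2. That paper prints the definition of entropy with a minus sign, but its inequality requires the sign used here.

The cost of normalization is governed by a single constant. With $\Delta$ the spherical Laplacian, define

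$$k(x,y)=\frac{K(\langle x,y\rangle)}{2E_K[\sigma]},\qquad \rho_K=\max_{x,y}\frac{k+\Delta_xk/(d-1)}{2\sqrt k}.\tag{5}$$

**Theorem 2.1.** *Let $K$ be as above, let $\theta\in[0,1]$, and suppose that*

$$c_\theta:=\Big(1-\frac\theta2\Big)^2\big(1-\rho_K\min\{1,2\theta\}\big)>0.$$

*Then, for every $\mu_0$ of finite entropy, the flow (3) satisfies*

$$\partial_t\mathrm{Ent}(\mu_t)\ge c_\theta\,\frac{2(d-1)\big(E_K[\mu_t]-E_K[\sigma]\big)}{\|Z_{\mu_t}\|_\infty^\theta}\ge c_\theta\,\frac{2(d-1)\big(E_K[\mu_0]-E_K[\sigma]\big)}{K(1)^\theta}.$$

*In particular, entropy grows linearly whenever $E_K[\mu_0]>E_K[\sigma]$.*

We give the proof in Appendix A. Since $c_0=1$ for every kernel, the theorem contains (4). Positivity of $K$ is no restriction in that case, because adding a constant changes neither the flow nor the energy gap. Growth cannot be faster than linear, since $\mathrm{div}\,v_\mu$ is uniformly bounded.

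The proof also applies to the setting of Lin & Rigollet (2026): a closed manifold with a $C^2$ kernel that is diagonal in a Laplace eigenbasis, with nonnegative coefficients. One assumes $K>0$, replaces $d-1$ by the first nonzero eigenvalue, and replaces $K(1)$ by $\max K$.

## 3. The critical temperature of softmax attention

We now take the attention kernel. All of its harmonic coefficients are positive, so $E_K[\mu]>E_K[\sigma]$ for every $\mu\ne\sigma$ (see Lin & Rigollet, 2026, Section 1.2.1). The condition $\rho_K<1$ turns out to identify the right temperature scale.

**Theorem 3.1.** *Consider the softmax dynamics (1), and let $K(c)=e^{\beta c}/\beta$.*

*(i) Suppose that $\beta^2\le d-1$, or that $d\ge4$ and $\beta^2\le\max\{d,2d-6\}$. Then $\rho_K<1$, and every $\mu_0$ of finite entropy satisfies*

$$\partial_t\mathrm{Ent}(\mu_t)\ge\frac{1-\rho_K}{2}\cdot\frac{(d-1)\big(E_K[\mu_t]-E_K[\sigma]\big)}{\max_x\int e^{\beta\langle x,y\rangle}d\mu_t(y)}.$$

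*Entropy therefore grows linearly unless $\mu_0=\sigma$. If $d\ge4$ and $\beta\le\sqrt d$, then $1-\rho_K\ge1/17$.*

*(ii) For every $d\ge10^4$ and every $\beta\ge10\sqrt d$, there is a smooth positive density $\mu_0$ with $\partial_t\mathrm{Ent}(\mu_t)<0$ at $t=0$.*

Appendix B contains the proof. Layer normalization produces tokens of norm $\sqrt d$, and scaled dot-product attention divides their inner products by $\sqrt d$. With identity weights this gives $\beta=\sqrt d$, which is covered by (i) for $d\ge4$.

Part (ii) contrasts with the formal limit $\beta\to\infty$. That limit is a backward heat equation (Sander et al., 2022; Rigollet, 2025), along which entropy increases. In our examples, a light population of tokens draws enough attention to spread out a much heavier one.

Our proof of (i) bounds the entropy production at every measure, and entropy production is linear in the velocity field. Hence entropy is also nondecreasing for a sum of softmax heads with different temperatures in the range (i). Likewise, if the value matrix in (1) is $-I_d$, the inequality is reversed and the energy gap is integrable in time. Since the gap is then nonincreasing, it is $o(1/t)$. This last deduction is that of Lin & Rigollet (2026), and it extends their convergence rate to softmax in the range (i).

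## 4. Recovering growth via a weighted entropy

Above the threshold, entropy may decrease for a while. Its long-time growth can still be recovered by weighting each token with its own normalization factor. The next result places no condition on $\rho_K$.

**Theorem 4.1.** *Let $K$ be smooth, positive and spherical positive semi-definite, and let $\theta\in[0,1]$. Let $\mu_t$ solve (3), where $\mu_0$ has finite entropy and $E_K[\mu_0]>E_K[\sigma]$.*

*(i) We have $\mathrm{Ent}(\mu_t)\to\infty$ and $\int_0^\infty(1+\mathrm{Ent}(\mu_t))^{-2}dt<\infty$. Moreover, there is $c>0$ such that for all $t>0$,*

$$1+\mathrm{Ent}(\mu_t)\ge\frac{c\,t}{1+t\,\big(E_K[\mu_t]-E_K[\mu_{t/2}]\big)}.$$

*(ii) If $\mu_t$ converges weakly to some $\mu_\infty$, then*

$$\lim_{t\to\infty}\partial_t\mathrm{Ent}(\mu_t)\ge\frac{2(d-1)\big(E_K[\mu_\infty]-E_K[\sigma]\big)}{\|Z_{\mu_\infty}\|_\infty^\theta}>0.$$

We prove this in Appendix C. Growth is thus linear at every temperature if the energy converges at rate $O(1/t)$, or if the measure converges at any rate. In the second case, the inequality of Theorem 2.1 holds asymptotically with constant 1. Part (ii) uses a weighted form of Ruelle's observation that a flow on a compact space cannot expand volume on average in the long run (Ruelle, 1996).

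## 5. Conclusion

Linear entropy growth survives softmax normalization at the standard attention scaling, for every non-uniform initial density of finite entropy. The unnormalized model therefore gives the correct prediction in this regime. In high dimension, its prediction of monotonicity fails once the inverse temperature is a constant factor larger.

Several questions remain. We have not determined the best constant in the threshold, which our bounds place asymptotically between $\sqrt2$ and $10$. We do not know whether monotonicity can fail in small dimensions. Finally, above the threshold we prove divergence unconditionally, but a linear rate only under one of the convergence hypotheses of Section 4.

## A. Proof of Theorem 2.1

Throughout the appendices, $n=d-1$.

### A.1. Entropy Production

The field $v_\mu$ is $C^1$ in $x$ and Lipschitz in $\mu$ for the distance $W_1$. The usual fixed-point construction (Dobrushin, 1979) gives a unique global solution $\mu_t=(X_t)_\#\mu_0$, where the flow maps $X_t$ are $C^1$ diffeomorphisms. By Liouville's formula, $h_t=\log\mu_t\circ X_t$ satisfies $\dot h_t=-(\mathrm{div}\,v_{\mu_t})\circ X_t$, $\mu_0$-almost everywhere. This derivative is bounded, so $\partial_t\mathrm{Ent}(\mu_t)=J(\mu_t)$, where

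$$J(\mu)=-\int\mathrm{div}\,v_\mu\,d\mu=\int\left(\frac{-\Delta Z_\mu}{Z_\mu^\theta}+\theta\,\frac{|\nabla Z_\mu|^2}{Z_\mu^{1+\theta}}\right)d\mu.\tag{6}$$

Differentiating the energy gives

$$\partial_tE_K[\mu_t]=\int Z_{\mu_t}^{-\theta}|\nabla Z_{\mu_t}|^2\,d\mu_t\ge0.\tag{7}$$

Positive semi-definiteness implies $K\le K(1)$, so the second inequality of the theorem follows from (7). It remains to bound $J(\mu)$ for an arbitrary probability measure $\mu$.

### A.2. A Variance Inequality

**Lemma A.1.** *If $U,U'$ are independent copies of a bounded positive random variable, then*

$$\mathbb E\left(\frac{U-U'}{U+U'}\right)^2\le\frac{2\,\mathrm{Var}(U)}{\mathbb E\,U^2}.$$

*Proof.* By scaling, assume $\mathbb EU^2=1$. For $a\ge b>0$,

$$(a-b)^2\Big(1-\frac1{(a+b)^2}\Big)\ge(a^2-1)\Big(1-\frac ba\Big)^2\ge(a^2-1)(1-b)_+^2 .$$

For the second step, note that $1-b/a\ge(1-b)_+$ if $a\ge1$, while $0\le1-b/a\le1-b$ if $a\le1$. Adding the nonpositive term $(b^2-1)(1-a)_+^2$ on the right makes both sides symmetric. Hence, for all $a,b>0$,

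$$(a-b)^2-\Big(\frac{a-b}{a+b}\Big)^2\ge(a^2-1)(1-b)_+^2+(b^2-1)(1-a)_+^2.$$

At $(a,b)=(U,U')$, the right-hand side has mean zero by independence. ∎

### A.3. Controlling the Denominator

Put $\bar K=2E_K[\sigma]$, $z=Z_\mu/\bar K$ and $f=-\Delta_xk/n$. In the rest of this appendix, expectations and double integrals are taken with respect to $\mu$ and $\mu\otimes\mu$. Inside double integrals we abbreviate $\phi=\phi(x)$ and $\phi'=\phi(y)$.

A continuous zonal kernel $g$ with nonnegative harmonic coefficients satisfies $\iint g\,\phi\phi'\ge0$ for all bounded $\phi$ (Schoenberg, 1942). The constant term of $k$ is 1, and $-\Delta$ has eigenvalue $\ell(\ell+d-2)\ge n$ in each degree $\ell\ge1$. Therefore both $k-1$ and $f-k+1$ have this property. We combine it with the standard Dirichlet form identity for symmetric kernels,

$$\iint g\,\phi^2=\iint g\,\phi\phi'+\frac12\iint g\,(\phi-\phi')^2.\tag{8}$$

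First, take $g=k$. Since $\iint k\,\phi\phi'\ge(\mathbb E\phi)^2$, we get

$$0\le\frac12\iint k\,(\phi-\phi')^2\le\mathbb E[z\phi^2]-(\mathbb E\phi)^2.\tag{9}$$

The choice $\phi=1/z$ yields

$$\mathbb E[1/z]\le1.\tag{10}$$

Next, define

$$u=z^{-\theta/2},\qquad P=\mathbb E[(z-1)u^2],\qquad W=\mathrm{Var}(u).$$

We apply (8) with $g=f-k+1$ and $\phi=u$. The definition (5) says that $g\ge1-2\rho_K\sqrt k$ pointwise, so

$$\iint f\,u^2\ge P+W-\rho_K\iint\sqrt k\,(u-u')^2.\tag{11}$$

To estimate the last term, we use (9) with $\phi=u^2$. The functions $z^{1-\theta}$ and $z^{-\theta}$ are monotone in $z$ in opposite directions, so their covariance is nonpositive. Thus

$$\frac12\iint k\,(u^2-u'^2)^2\le\mathbb E[z^{1-\theta}]\,\mathbb E[z^{-\theta}]-\big(\mathbb E[z^{-\theta}]\big)^2=P\,\mathbb E[u^2].$$

In particular, $P\ge0$. The Cauchy–Schwarz inequality and Lemma A.1 now give

$$\iint\sqrt k\,(u-u')^2\le\left(\iint k\,(u^2-u'^2)^2\right)^{1/2}\left(\iint\Big(\frac{u-u'}{u+u'}\Big)^2\right)^{1/2}\le2\sqrt{PW}.$$

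We always have $2\sqrt{PW}\le P+W$. For $\theta\le1/2$ this can be improved. Writing $z=e^{2s}$ and using $|\sinh(\theta s/2)|\le\theta|\sinh(s/2)|$, we find

$$(u-1)^2=4e^{-\theta s}\sinh^2\frac{\theta s}2\le4\theta^2e^{-\theta s}\sinh(s)\sinh((1-\theta)s)=\theta^2(z-1)(z^{-\theta}-z^{-1}).$$

By (10), it follows that $W\le\mathbb E(u-1)^2\le\theta^2(P-1+\mathbb E[1/z])\le\theta^2P$. Hence $2\sqrt{PW}\le2\theta(P+W)$. Substituting both bounds in (11), we obtain for all $\theta\in[0,1]$

$$\iint f\,u^2\ge\big(1-\rho_K\min\{1,2\theta\}\big)(P+W).\tag{12}$$

### A.4. Comparison with the Energy Gap

By (10), the measure $z^{-1}\mu$ has mass at most one. Push it forward under $z$ and place the missing mass at $0$. The result is the law of a random variable $\zeta\in[0,\|z\|_\infty]$ whose $p$-th moment is $\mathbb E[z^{p-1}]$ for every $p>0$. Consequently,

$$\mathrm{Var}(\zeta^{1-\theta/2})=\mathbb E[z^{1-\theta}]-(\mathbb Eu)^2=P+W,\qquad \mathrm{Var}(\zeta)=\mathbb Ez-1=\frac{2(E_K[\mu]-E_K[\sigma])}{\bar K}.$$

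On $(0,\|z\|_\infty]$, the derivative of $r\mapsto r^{1-\theta/2}$ is at least $(1-\theta/2)\|z\|_\infty^{-\theta/2}$. Expressing each variance through two independent copies, we deduce

$$P+W\ge(1-\theta/2)^2\,\|z\|_\infty^{-\theta}\,\mathrm{Var}(\zeta).$$

Finally, we drop the gradient term in (6) and use (12):

$$J(\mu)\ge n\bar K^{1-\theta}\iint f\,u^2\ge c_\theta\,\frac{2n\,(E_K[\mu]-E_K[\sigma])}{\|Z_\mu\|_\infty^\theta}.\qquad∎$$

## B. Proof of Theorem 3.1

### B.1. Spherical Averages

For $\xi$ uniform on $\mathcal S^{m-1}$, $m\ge2$, let $L_m(\tau)=\log\mathbb Ee^{\tau\xi_1}$ and $R_m=L_m'$. We need the following classical bounds for $\tau\ge0$ (cf. Amos, 1974):

$$R_m(\tau)\le\frac\tau m,\qquad\frac{\tau^2}{2m}-\frac{\tau^4}{4m^2(m+2)}\le L_m(\tau)\le\frac{\tau^2}{2m},\qquad L_m(\tau)\le1+\sqrt{m^2+\tau^2}-m.\tag{13}$$

To verify them, note that $e^{L_m}$ is the radial profile of a solution of $\Delta F=F$ in $\mathbb R^m$. Therefore

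$$(\tau^{m-1}R_m)'=\tau^{m-1}(1-R_m^2).$$

Also $R_m(0)=0$, and $R_m'\ge0$ by convexity of $L_m$. Integrating gives $0\le R_m\le\tau/m$. Inserting this back gives $R_m\ge\tau/m-\tau^3/(m^2(m+2))$, and the two-sided bound on $L_m$ follows.

The inequality $R_m'\ge0$ also reads $(m-1)R_m/\tau\le1-R_m^2\le\sqrt{1-R_m^2}$. Hence $R_m\le\tau/\sqrt{(m-1)^2+\tau^2}$, and integrating yields the last bound.

### B.2. Growth Below the Threshold

With $c=\langle x,y\rangle$, we have $\log k=\beta c-L_d(\beta)$ and

$$\Delta_xe^{\beta c}=\big(\beta^2(1-c^2)-n\beta c\big)e^{\beta c}.\tag{14}$$

Put $s=\beta^2/n-L_d(\beta)$. Then $k+\Delta_xk/n\le k(1+s-\log k)$, so

$$\rho_K\le\max_{r>0}\tfrac12\sqrt r\,(1+s-\log r)=e^{(s-1)/2}.$$

If $\beta^2\le n$, then $s<1$ because $L_d(\beta)>0$. In general, (13) gives

$$s\le\frac{\beta^2}{d-1}-\frac{\beta^2}{2d}+\frac{\beta^4}{4d^2(d+2)},$$

and the right-hand side increases with $\beta$. Let $d\ge4$. At $\beta^2=2d-6$, the right-hand side equals

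$$1-\frac4{d-1}+\frac3d+\frac{(d-3)^2}{d^2(d+2)}<1.$$

At $\beta^2=d$, it equals $\frac12+\frac1{d-1}+\frac1{4(d+2)}\le\frac78$, which gives $\rho_K\le e^{-1/16}\le16/17$. Part (i) now follows from Theorem 2.1 with $\theta=1$, after dividing the velocity by $\beta$. ∎

### B.3. Entropy Production of a Mixture

In the rest of this appendix, $v_\mu=\beta^{-1}\nabla\log Z_\mu$ denotes the field in (1), and $j_\mu=-\mathrm{div}\,v_\mu$. Both are unchanged when $\mu$ is multiplied by a positive constant. The functional $\mu\mapsto\int j_\mu\,d\mu$ is weakly continuous on probability measures, and smooth positive densities are weakly dense. To prove (ii), it therefore suffices to find a finite positive measure with $\int j_\mu\,d\mu<0$.

Fix $x$, and let $Y$ have law proportional to $e^{\beta\langle x,y\rangle}d\mu(y)$. Then $v_\mu(x)=\mathbb E\,\mathbf P_xY$, and (14) gives

$$j_\mu(x)=n\,\mathbb E\langle x,Y\rangle-\beta\,\mathbb E|\mathbf P_xY-v_\mu(x)|^2\le n.\tag{15}$$

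If $\mu=\sum_iw_i\nu_i$, let $p_i(x)=w_iZ_{\nu_i}(x)/Z_\mu(x)$ be the attention that $x$ pays to component $i$. The law of total variance shows that

$$j_\mu=\sum_ip_i\,j_{\nu_i}-\beta\sum_{i<l}p_ip_l\,|v_{\nu_i}-v_{\nu_l}|^2.\tag{16}$$

From now on, $d\ge10^4$ and $\beta^2\ge100d$.

### B.4. The Case $\beta\le d/200$

Put $\eta=\beta/d$, so that $\eta\le1/200$ and $\beta\eta\ge100$. Split $\mathbb R^d=\mathbb Re_1\oplus H_1\oplus H_2$ orthogonally, with dimensions $d_1=\lceil5d/6\rceil$ and $d_2=d-1-d_1\ge d/7$. Let $\nu_i$ be the law of $m_ie_1+\sqrt{1-m_i^2}\,\xi^{(i)}$, where $\xi^{(i)}$ is uniform on the unit sphere of $H_i$ and

$$m_1=\sqrt{0.1\,\eta},\qquad m_2=\sqrt{8.1\,\eta}.$$

We take $\mu=\nu_1+10^{-3}\nu_2$. Any two points in different components have inner product $m_1m_2=0.9\eta$. Within a component, (13) and (15) give

$$j_{\nu_i}\le n\,(m_i^2+\beta/d_i)\quad\text{on }\mathrm{supp}\,\nu_i.$$

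This bound is at most $1.3\beta$ for $i=1$ and at most $15.1\beta$ for $i=2$.

First let $x\in\mathrm{supp}\,\nu_1$. By (13),

$$\log\int e^{\beta\langle x,y\rangle}d\nu_1(y)\le\beta m_1^2+\frac{\beta^2}{2d_1}\le0.7\beta\eta,\qquad\log\int e^{\beta\langle x,y\rangle}d\nu_2(y)=0.9\beta\eta.$$

Hence $p_1(x)\le10^3e^{-20}<10^{-3}$. The exponential weight is constant on $\mathrm{supp}\,\nu_2$, and $H_2\perp x$, so (15) gives

$$j_{\nu_2}(x)=0.9\,n\eta-\beta(1-m_2^2)\le-0.05\beta.$$

By (16), $j_\mu(x)\le-0.04\beta$.

On $\mathrm{supp}\,\nu_2$, we have $j_{\nu_1}\le0.9\beta$, and therefore $j_\mu\le15.1\beta$. Altogether,

$$\int j_\mu\,d\mu\le-0.04\beta+0.0151\beta<0.$$

### B.5. The Case $\beta>d/200$

Put $\gamma=5/4$, and let $c\in(0,1)$ solve $\beta(1-c^2)=\gamma nc$. Since $\beta/n>1/200$, we have $c>1/251$. Let $\nu$ be the uniform probability measure on $\{x\in\mathcal S^{d-1}:\langle x,e_1\rangle=c\}$, and take

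$$\mu=\sigma+A\,\delta_{e_1}+\frac{200A}c\,\nu,\qquad A=\frac1{10}e^{L_d(\beta)-\beta c}.$$

A point of $\mathrm{supp}\,\nu$ attends to these three components in the proportions $10:1:\varepsilon$, where

$$\varepsilon=\frac{200}c\exp\big(L_n(\gamma nc)-\beta c(1-c)\big).$$

We claim that $\varepsilon\le c/50$. Since $\beta c(1-c)=\gamma nc^2/(1+c)$, the last bound in (13) gives $\varepsilon\le\frac{200}ce^{1-T}$, where $T=\gamma nc^2\kappa(c)$ and

$$\kappa(c)=\frac1{1+c}-\frac\gamma{1+\sqrt{1+\gamma^2c^2}}=\frac{\sqrt{1+\gamma^2c^2}-\gamma c-\frac14}{(1+c)\big(1+\sqrt{1+\gamma^2c^2}\big)}.$$

So it suffices to have $T\ge1+\log(10^4/c^2)$. This quantity is less than $21.3$ for $c>1/251$, and less than $13$ for $c\ge1/4$. The second expression shows that $\kappa$ is positive and decreasing on $[0,1]$. We check three ranges.

- If $c\le1/10$, then $\kappa(c)\ge0.28$ and $\gamma nc^2=\beta^2(1-c^2)^2/(\gamma n)\ge78$. Thus $T>21.8$.
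- If $1/10\le c\le1/4$, then $\kappa(c)\ge0.175$ and $\gamma nc^2\ge124$. Thus $T\ge21.7$.
- If $c\ge1/4$, then $\kappa(c)\ge0.019$ and $\gamma nc^2\ge780$. Thus $T>14.8$.

This proves the claim.

We have $j_\sigma=0$ and $v_\sigma=0$ everywhere. On $\mathrm{supp}\,\nu$, we also have $j_{\delta_{e_1}}=nc$, $\beta|v_{\delta_{e_1}}|^2=\gamma nc$ and $j_\nu\le n$. In the last sum of (16), keep only the pair formed by $\sigma$ and $\delta_{e_1}$. With $S=11+\varepsilon\le11.02$, this gives

$$j_\mu\le\frac{nc}S\Big(1+\frac\varepsilon c-\frac{10\gamma}S\Big)\le-\frac{nc}{100}\quad\text{on }\mathrm{supp}\,\nu.$$

The divergence theorem gives $\int j_\mu\,d\sigma=0$, and (15) gives $j_\mu(e_1)\le n$. We conclude that

$$\int j_\mu\,d\mu\le An-2An<0.\qquad∎$$

## C. Proof of Theorem 4.1

We use the flow maps $X_t$ and the function $h_t$ from Appendix A.1. Write

$$Z_t=Z_{\mu_t},\qquad\omega_t=Z_t^\theta\circ X_t,\qquad D(t)=\partial_tE_K[\mu_t].$$

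The energy is bounded, so $D\ge0$ is integrable. Also $0<\min K\le Z_t\le K(1)$. Below, $C$ and $C'$ denote constants independent of time.

Since $r\log^2r\le1$ on $(0,1]$, the negative part of $h_t$ satisfies

$$\int(h_t)_-^2\,d\mu_0=\int\mu_t\,(\log\mu_t)_-^2\,d\sigma\le1.\tag{17}$$

The weight $\omega_t$ cancels the denominator in the first term of (6). Using $\iint(f-k+1)\,d\mu_t\,d\mu_t\ge0$, we obtain

$$\int\omega_t\dot h_t\,d\mu_0\ge-\int\Delta Z_t\,d\mu_t\ge2n\big(E_K[\mu_t]-E_K[\sigma]\big)\ge\lambda,\tag{18}$$

where $\lambda=2n(E_K[\mu_0]-E_K[\sigma])>0$.

### C.1. Divergence of the Entropy

Define the weighted entropy

$$G(t)=\int\omega_th_t\,d\mu_0+2K(1)^\theta.$$

By (17), $G(t)$ lies between two positive constant multiples of $1+\mathrm{Ent}(\mu_t)$, and $\int|h_t|\,d\mu_0\le CG(t)$. The weight evolves according to

$$\dot\omega_t=\theta\big(Z_t^{\theta-1}\partial_tZ_t+Z_t^{-1}|\nabla Z_t|^2\big)\circ X_t.$$

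Since $\partial_tZ_t(x)=\int\langle\nabla_yK(\langle x,y\rangle),v_{\mu_t}(y)\rangle\,d\mu_t(y)$, equation (7) bounds the first term uniformly by $C\sqrt D$. The second term is nonnegative, and its $L^2(\mu_0)$ norm is at most $C\sqrt D$ because $\nabla Z_t$ is bounded. By (17), its integral against $h_t$ is at least $-C\sqrt D$. Together with (18), this shows

$$\dot G\ge\lambda-C\sqrt D\,G.$$

The reciprocal $y=1/G$ therefore satisfies

$$\dot y\le-\lambda y^2+C\sqrt D\,y\le-\tfrac\lambda2y^2+C'D.$$

Integrating gives $\int_0^\infty y^2\,dt<\infty$.

Next, fix $t>0$ and set $w(s)=y(s)-C'(E_K[\mu_s]-E_K[\mu_{t/2}])$ for $s\in[t/2,t]$. Then $w\le y$ and $\dot w\le-\lambda y^2/2$. If $w(t)>0$, then $w$ is positive on the whole interval and $(1/w)'\ge\lambda/2$. In all cases $w(t)\le4/(\lambda t)$, that is,

$$\frac1{G(t)}\le\frac4{\lambda t}+C'\big(E_K[\mu_t]-E_K[\mu_{t/2}]\big).$$

This is the stated lower bound. Its right-hand side tends to zero, so entropy diverges, and (i) is proved.

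### C.2. Convergent Trajectories

Suppose that $\mu_t\to\mu_\infty$ weakly. Then $Z_t\to Z_\infty:=Z_{\mu_\infty}$ in $C^2$, and $\partial_t\mathrm{Ent}(\mu_t)\to J(\mu_\infty)$ by (6).

We first show that $\omega_t$ converges $\mu_0$-almost everywhere. By (7) and Tonelli's theorem, $t\mapsto|\nabla Z_t(X_t(x))|^2$ is integrable for almost every $x$. This function is Lipschitz, so it tends to zero. Every limit point of $X_t(x)$ is thus a critical point of $Z_\infty$.

The limit points of the bounded continuous function $t\mapsto Z_t(X_t(x))$ form an interval, and this interval consists of critical values of $Z_\infty$. By Sard's theorem, the critical values of a smooth function have measure zero. The interval is therefore a single point, and $\omega_t\to\omega_\infty$ almost everywhere, with $0<\omega_\infty\le M:=\|Z_\infty\|_\infty^\theta$.

Since $\dot h_t$ is uniformly bounded, dominated convergence lets us replace $\omega_t$ by $\omega_\infty$ in (18), up to an error $o(1)$. Integrating in time gives

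$$\liminf_{t\to\infty}\frac1t\int\omega_\infty h_t\,d\mu_0\ge2n\big(E_K[\mu_\infty]-E_K[\sigma]\big).$$

On the other hand, (17) implies

$$M\,\mathrm{Ent}(\mu_t)-\int\omega_\infty h_t\,d\mu_0=\int(M-\omega_\infty)h_t\,d\mu_0\ge-M.$$

Dividing by $t$ and using $\mathrm{Ent}(\mu_t)/t\to J(\mu_\infty)$, we conclude that $M\,J(\mu_\infty)\ge2n(E_K[\mu_\infty]-E_K[\sigma])$. This is (ii). ∎
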